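# The Communication Needed to Estimate the Cost of Load Redistribution: A Threshold at 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Message-Minimizing Load Redistribution Problem asks for the fewest messages that even out the work among $N$ processors. We study how well this number can be estimated when the loads are held by two halves of a machine. Total supply is assumed equal to total capacity, and loads are polynomially bounded. For fixed $\varepsilon>0$, the Pairs theorem of Haglin and Ford yields a randomized estimate within a factor $3/2+\varepsilon$ from $O(\log N)$ bits of communication.

We prove that the factor $3/2-\varepsilon$ requires $\Omega(N/\log^6N)$ bits, with any number of rounds, on loads of size $N^{O(1/\varepsilon)}$. This is within a polylogarithmic factor of exchanging all the loads. For deterministic protocols the threshold is 2. The lower bounds are unconditional.

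**Key Words:** Load Balancing, Transportation Problem, Communication Complexity, Lower Bounds

**Category:** C.2.4, F.2.2, G.2.1

## 1 Introduction

In the *message-minimizing load redistribution problem* (MMLRP) of Haglin and Ford [7], overloaded processors pass work to underloaded ones in as few messages as possible. Their greedy algorithm needs fewer messages than there are processors. They improve it by matching *pairs*, in which one supply equals one capacity. They then match *couplets*, in which one site exactly matches two others.

These algorithms see all the loads at once, and Haglin and Ford point out that the effort of planning has to be repaid by the messages saved. One would therefore like to predict the saving before gathering the loads. The saving from pairs is easy to predict. We show that, in the worst case, essentially no further saving can be predicted without nearly linear communication.

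Suppose that two parties each know half of the $N$ loads, that total supply equals total capacity, and that the loads are at most $N^C$. For fixed $0<\varepsilon\le 1/2$ and a sufficiently large constant $C=O(1/\varepsilon)$, the communication needed to estimate the optimum is as follows.

| Protocol | Factor | Bits |
|---|---|---|
| Deterministic | $2$ | none |
| Deterministic ($N$ even) | $2-\varepsilon$ | $\Theta(N\log N)$ |
| Randomized | $3/2+\varepsilon$ | $O(\log N)$ |
| Randomized | $3/2-\varepsilon$ | $\Omega(N/\log^6N)$ |

**Table 1:** Communication needed to estimate the optimum number of messages

The last row is our main result, and we prove it in a stronger form. The numbers of sources, destinations and pairs confine the optimum to an interval. Whenever this interval has linear length, instances near its two ends cannot be told apart with $o(N/\log^6N)$ bits.

[Section 2] fixes the model and reviews earlier work, and [Section 3] states the results and proves the simpler ones. [Section 4] develops the tools for the main proof, which occupies [Section 5]. An application follows in [Section 6], and conclusions in [Section 7].

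## 2 Definitions

An *instance* is a list of nonzero integers $v_1,\dots,v_N$ with sum zero. Site $i$ is a *source* with supply $v_i$ if $v_i>0$, and a *destination* with capacity $-v_i$ otherwise. Its *size* is $|v_i|$. A *plan* moves all the supply into the destinations. Its cost is the number of source-to-destination links that it uses, and $\mathrm{OPT}$ is the least cost.

We write $n$ for the number of sources, $m$ for the number of destinations, and $p$ for the largest number of disjoint pairs. A nonempty set of sites is *balanced* if its values sum to zero. The largest number of parts in a partition into balanced sets is denoted by $\kappa$.

### 2.1 Earlier Work

The MMLRP is the teacher assignment problem of Hultberg and Cardoso [8]. It is also the minimum common integer partition problem for two multisets, for which Chen, Liu, Liu and Jiang [4] proved APX-hardness and gave a $5/4$-approximation. The best polynomial-time ratio known to us is $6/5+\varepsilon$, due to Tong and Lin [15]. Chen, Li and Liang [5] obtain this ratio and APX-hardness in the transportation setting.

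All of these algorithms read the entire instance. We know of no earlier communication lower bound for the problem. The bounds in [2] concern a different load balancing problem, in which clients are assigned to adjacent servers in a graph.

### 2.2 The Communication Model

Alice holds $\lfloor N/2\rfloor$ of the values and Bob holds the rest. They have unlimited computing power and may interact for any number of rounds. The *cost* of a protocol is the largest number of bits that it exchanges.

A randomized protocol uses shared coins and must be correct with probability at least $2/3$. The output is determined by the transcript and the coins. A *$\rho$-estimate* is a number between $\mathrm{OPT}$ and $\rho\cdot\mathrm{OPT}$.

We use one standard fact. Once the coins are fixed, a protocol of cost $b$ partitions the inputs into at most $2^b$ product sets, called *rectangles*, on each of which the output is constant.

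### 2.3 Observations

The first observation is known [5, 7, 8].

**Proposition 1.** *We have $\mathrm{OPT}=N-\kappa$. Deleting a pair lowers $\kappa$ by exactly one.*

Each connected component of a plan is balanced, and a component with $j$ sites uses at least $j-1$ messages. Conversely, the greedy algorithm serves a balanced set of $j$ sites with at most $j-1$ messages [7, Lemma 5].

The second statement is the Pairs theorem [7, Theorem 6]. Given a partition, unite the parts that meet the pair and then split the pair off. This does not reduce the number of parts. □

**Proposition 2.** *Let*
$$L=\max\{n,\ m,\ (2N-p)/3\},\qquad U=N-p .$$
*Then $N/2\le L\le\mathrm{OPT}\le U\le\frac32L$.*

Every site takes part in a message, so $\mathrm{OPT}\ge\max\{n,m\}$. A partition into balanced sets has no singletons and at most $p$ parts of size two. Hence $p\le\kappa\le(N+p)/3$, and Proposition 1 gives the rest. □

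In particular, $N$ is always a 2-estimate.

## 3 Theoretical Results

### 3.1 Upper Bound

To estimate $U$ it is enough to sample.

**Algorithm 1** Estimation by Pairs

```
1: Choose O(1/ε²) sites independently at random and announce their values
2: For each chosen site i, count the numbers μ(v_i) and μ(−v_i)
   of sites having value v_i and value −v_i
3: p* ← (N/2) · (average of min{1, μ(−v_i)/μ(v_i)} over the chosen sites)
4: Output N − p* + εN/4
```

**Theorem 3.** *For sizes at most $N^C$, Algorithm 1 finds a $(3/2+\varepsilon)$-estimate with probability at least $2/3$, using $O(C\varepsilon^{-2}\log N)$ bits.*

*Proof.* The quantities $\min\{1,\mu(-v_i)/\mu(v_i)\}$ lie in $[0,1]$, and their sum over all sites is $2p$. By Hoeffding's inequality, $|p^*-p|\le\varepsilon N/4$ with probability at least $2/3$. The output then lies in $[U,U+\varepsilon N/2]$, and Proposition 2 applies. □

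### 3.2 Deterministic Protocols

Without coins, even the saving from pairs is hidden. The proof is a fooling-set argument of the kind used for frequency moments in [1].

**Theorem 4.** *Fix $0<\varepsilon<1$. For even $N$ and sizes at most $N^C$, with a suitable $C=O(1/\varepsilon)$, every deterministic protocol for a $(2-\varepsilon)$-estimate has cost $\Omega(N\log N)$.*

*Proof.* Put $\delta=\varepsilon/2$, $a=\lceil4/\delta\rceil$, $R=N^{a+1}$, $q=\lceil\delta N/2\rceil$ and $n=N/2$. A *random list* has $n-1$ independent uniform entries from $\{1,\dots,R\}$, and a last entry that brings its total to $nR$. Alice takes a list $S$ as supplies, and Bob takes a list $D$ as capacities.

Suppose that $\kappa(S,D)\ge\delta N$. At most $N/a$ parts of a partition have more than $a$ sites, and at most two contain a last entry. So for large $N$ there are $q$ disjoint balanced sets, each of at most $a$ sites, that avoid the last entries. For independent random lists this has probability at most $N^{aq}R^{-q}=N^{-q}$.

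By a union bound there are $\lfloor N^{q/3}\rfloor$ lists $S_i$ with $\mathrm{OPT}(S_i,S_j)>(1-\delta)N$ whenever $i\ne j$. On $(S_i,S_i)$ the optimum is $N/2$, so the output is at most $(1-\delta)N$. If $(S_i,S_i)$ and $(S_j,S_j)$ had the same transcript, then $(S_i,S_j)$ would receive that output too, which would be wrong. Thus there are at least $\lfloor N^{q/3}\rfloor$ transcripts. □

Sending all of Alice's values takes $O(N\log N)$ bits, so Theorem 4 is tight.

### 3.3 Randomized Protocols

Our main theorem says that neither end of the interval in Proposition 2 can be ruled out cheaply.

**Theorem 5. (Pairs-and-Nothing-More)** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $N$. Let $n+m=N$ and $0\le p\le\min\{n,m\}$, and suppose that $U-L>2\varepsilon N$. Consider the instances with exactly these values of $n,m,p$ and with sizes at most $N^{\lceil4/\varepsilon\rceil+6}$. Every randomized protocol that distinguishes*
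$$\mathrm{OPT}\le L+\varepsilon N\qquad\text{from}\qquad \mathrm{OPT}\ge U-\varepsilon N$$
*on these instances has cost at least $cN/\log^6N$.*

**Corollary 6.** *Fix $0<\varepsilon\le1/2$. For sizes at most $N^C$, with a suitable $C=O(1/\varepsilon)$, every randomized protocol for a $(3/2-\varepsilon)$-estimate has cost $\Omega(N/\log^6N)$.*

*Proof.* Take $n=\lfloor N/2\rfloor$ and $p=0$, so that $L=2N/3$ and $U=N$. Apply Theorem 5 with $\varepsilon/4$, noting that $(3/2-\varepsilon)(2/3+\varepsilon/4)<1-\varepsilon/4$. □

Hiding one couplet would not prove Theorem 5, since we need a gap of linearly many messages. Nor can we simply plant many couplets in one case and none in the other, because sampling may find some.

We therefore plant the same expected number of couplets in both cases. In the first case they are nearly all disjoint. In the second they crowd onto a few sites, so that most are useless. The number of couplets through a given site is an intersection size, and we make its two distributions too similar for a protocol to separate.

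## 4 Hiding the Size of an Intersection

### 4.1 Two Distributions

Matching moments is the method of Raskhodnikova, Ron, Shpilka and Smith [12] for sampling lower bounds. The use of squares as interpolation nodes follows Špalek [14].

**Lemma 7.** *Let $a\ge5$ and $t\ge1$ be integers, and let $K=a^2t^2$. There are distributions $\nu_0,\nu_1$ on $\{0,\dots,K\}$, both with mean 1, such that*
$$\nu_0(0)\ge1-1/a,\qquad \nu_1(1)\ge1-4/a,$$
*and every polynomial of degree at most $t$ has the same expectation under both.*

*Proof.* Interpolate at the $t+1$ nodes $a$ and $a^2i^2$, for $1\le i\le t$. This gives coefficients $\lambda_x$ with $\psi(1)=\sum_x\lambda_x\psi(x)$ for every polynomial $\psi$ of degree at most $t$. In particular $\sum_x\lambda_x=1$. By Lagrange's formula,
$$|\lambda_{a^2i^2}|\le\frac{a-1}{a^2i^2-a}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}\le\frac1{ai^2}\cdot\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le\frac2{ai^2}.$$
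These bounds sum to less than $4/a<1$, so $\lambda_a>0$. Hence $\Lambda=\sum_{\lambda_x>0}\lambda_x=1+\sum_{\lambda_x<0}|\lambda_x|$ is at most $1+4/a$.

Let $\nu_0$ put mass $\lambda_x/(\Lambda x)$ on each node with $\lambda_x>0$. Let $\nu_1$ put mass $1/\Lambda$ on 1, and mass $|\lambda_x|/(\Lambda x)$ on each node with $\lambda_x<0$. Both measures have first moment 1, and so have total mass at most 1. Put the remaining mass of each on 0.

Every node is at least $a$, which gives the bound on $\nu_0(0)$. The bound on $\nu_1(1)$ follows from that on $\Lambda$. Finally, for a polynomial $\varphi$ of degree at most $t$, apply the interpolation identity to $\psi(x)=(\varphi(x)-\varphi(0))/x$. It gives $\mathbb E_{\nu_0}\varphi=\mathbb E_{\nu_1}\varphi$. □

### 4.2 Large Families of Sets

Throughout this subsection and the next, $w$ exceeds a sufficiently large absolute constant. The integers $u,\ell$ and the number $b$ satisfy
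$$1\le u\le\ell\le w^{1/10},\qquad b=10^{-7}w/\ell^2 .$$
In particular $b\ge\ell$.

Let $X$ be a family of sets, and let $x$ be a uniformly random subset of a finite set $T$. For $J\subseteq T$, write $\chi_J(x)=(-1)^{|x\cap J|}$ and
$$F(T)=\Pr[x\in X],\qquad \alpha_T(J)=\mathbb E[\chi_J(x)\mid x\in X].$$
We set $\alpha_T(J)=0$ when $F(T)=0$.

First, removing a few random elements of $T$ seldom changes $F$ much.

**Lemma 8.** *Suppose that $F(T)\ge2^{-3b}$. Let $V\subseteq T$ with $|V|\ge w$, and let $I$ be a uniformly random $\ell$-subset of $V$. Then $Z=F(T\setminus I)/F(T)$ satisfies*
$$\mathbb E Z^2\le1.01,\qquad \Pr[Z<1/2]\le1/4 .$$

*Proof.* We have $Z=2^\ell\Pr_x[x\cap I=\emptyset\mid x\in X]$. For $q\in\{1,2\}$, draw $q$ independent uniform subsets of $T$, each conditioned to lie in $X$. Let $\zeta$ count the elements of $V$ that lie in none of them. Then
$$\mathbb EZ^q=\mathbb E\prod_{i=0}^{\ell-1}\frac{2^q(\zeta-i)}{|V|-i}.$$

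Put $\theta=10^{-3}$. Without the conditioning, Hoeffding's inequality bounds the probability that $\big|\zeta/|V|-2^{-q}\big|>\theta/\ell$ by $2e^{-2\theta^2w/\ell^2}$. The conditioning multiplies this by at most $2^{6b}\le e^{\theta^2w/\ell^2}$. The product is always at most $4^\ell$, so this event contributes $o(1)$ as $w\to\infty$.

Outside this event, each factor is within $4\theta/\ell+8\ell/w\le5\theta/\ell$ of 1. Therefore $0.99\le\mathbb EZ^q\le1.01$ for $q=1,2$. It follows that $\mathbb E(Z-1)^2\le0.03$, and Markov's inequality finishes the proof. □

Second, few sets $J$ have a large value of $\alpha_T(J)$. We use the inequality of Kahn, Kalai and Linial [10], in the form of [6, Lemma 4]. If a function $f$ on a Boolean cube takes values in $\{-1,0,1\}$ and its support has density $\sigma$, then for $0\le\rho\le1$,
$$\sum_V\rho^{|V|}\,\mathbb E[f\chi_V]^2\le\sigma^{2/(1+\rho)}.\tag{1}$$

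For $Q\subseteq T$, let $\bar\alpha_T(Q)$ be the average of $\alpha_T(J')^2$ over all $u$-subsets $J'$ of $Q$. Put $\eta=(2u/\ell)^u$.

**Lemma 9.** *Suppose that $F(T)\ge2^{-3b}$, and let $J\subseteq T$ with $|J|=u$ and $|T\setminus J|=w$. If $I$ is a uniformly random $\ell$-subset of $T\setminus J$, then $\mathbb E\,\bar\alpha_T(J\cup I)\le\eta$.*

*Proof.* Fix $J_0\subseteq J$ and put $j=u-|J_0|$. If $j\ge1$, apply (1) to $f=\chi_{J_0}1_X$ with $\rho=j/(3b)$. After division by $F(T)^2$ this gives
$$\sum_{V\subseteq T\setminus J,\ |V|=j}\alpha_T(J_0\cup V)^2\le\rho^{-j}F(T)^{-2\rho}\le(12b/j)^j .$$
There are at least $(w/j)^j$ terms, so their average is at most $(12b/w)^j\le\ell^{-j}$. The bound $\ell^{-j}$ also holds for $j=0$.

Now choose $I$, and then a uniformly random $u$-subset $J'$ of $J\cup I$. The probability that $J'\cap J=J_0$ is at most $(u/\ell)^{|J_0|}$. Given this event, $J'\setminus J$ is a uniformly random $j$-subset of $T\setminus J$. Summing over $J_0$ bounds the expectation by $(u/\ell+1/\ell)^u\le\eta$. □

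### 4.3 Higher Differences

For a function $P$ on the nonnegative integers, let
$$\Delta^uP(0)=\sum_{j=0}^u(-1)^{u-j}\binom uj P(j).$$

The next lemma is an XOR-type statement for set disjointness; see [9] for general XOR lemmas. We need an advantage that decays exponentially with a small base, and we give a direct proof. The random partition comes from Razborov's disjointness bound [13]. The idea of comparing with inputs of larger intersection appears in Klauck [11].

**Lemma 10.** *Suppose that a randomized protocol of cost at most $b$, on sets $x,y\subseteq\{1,\dots,3w\}$, accepts with a probability $P(|x\cap y|)$ that depends only on $|x\cap y|$. Then*
$$|\Delta^uP(0)|\le6\,(32u/\ell)^{u/2}.$$

*Proof.* Partition $\{1,\dots,2w+u\}$ uniformly at random into sets $A,J,B$ of sizes $w,u,w$. Put $T=A\cup J$ and $T'=B\cup J$. Let $x\subseteq T$ and $y\subseteq T'$ be independent and uniform.

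An element of $J$ lies in both sets with probability $1/4$, and then contributes the sign $+1$ to $\chi_J(x)\chi_J(y)$. Its other three possibilities have total signed weight $-1/4$. Hence
$$\mathbb E\big[\chi_J(x)\chi_J(y)P(|x\cap y|)\big]=4^{-u}\Delta^uP(0).\tag{2}$$

Fix the coins. For each rectangle $X\times Y$, define $F,\alpha$ from $X$ as above, and define $G,\alpha'$ from $Y$ in the same way. Below, $\sum$ runs over all the rectangles. Since they partition the inputs,
$$\sum F(T_1)\,G(T_2)=1\qquad\text{for all }T_1,T_2\subseteq\{1,\dots,3w\}.\tag{3}$$
For these coins, the absolute value of $\mathbb E[\chi_J(x)\chi_J(y)1_{\rm accept}]$ is at most
$$\mathbb E\sum F(T)G(T')\,\frac{\alpha_T(J)^2+\alpha'_{T'}(J)^2}{2}.$$
We will show that
$$\Phi:=\mathbb E\sum F(T)G(T')\,\alpha_T(J)^2\le6\sqrt\eta .\tag{4}$$
The same bound holds for $\alpha'$ by symmetry. Averaging over the coins, (2) then gives $|\Delta^uP(0)|\le6\cdot4^u\sqrt\eta$, which is the claim.

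Call a term of (4) *large* if $F(T)\ge2^{-2b}$ and $G(T')\ge2^{-2b}$. The other terms contribute at most $2^b\cdot2^{-2b}=2^{-b}$ in total.

Choose a uniformly random $\ell$-subset $I$ of $A$. Call a large term *good* if
$$F(T\setminus I)\ge F(T)/2\qquad\text{and}\qquad\bar\alpha_T(J\cup I)\le4\eta .$$
By Lemma 8, Lemma 9 and Markov's inequality, each large term is good with probability at least $1/2$ over $I$. A large term also has $G(T'\cup I)\ge2^{-\ell}G(T')\ge2^{-3b}$. By the Cauchy–Schwarz inequality,
$$\Phi\le2^{-b}+2\,\mathbb E\sum_{\rm good}F(T)G(T')\,\alpha_T(J)^2\le2^{-b}+2\sqrt{\Phi_1\Phi_2},$$
where
$$\Phi_1=\mathbb E\sum_{\rm good}F(T)\frac{G(T')^2}{G(T'\cup I)},\qquad \Phi_2=\mathbb E\sum_{\rm good}F(T)\,G(T'\cup I)\,\alpha_T(J)^4 .$$

*Bound on $\Phi_1$.* Replace $F(T)$ by $2F(T\setminus I)$, and extend the sum to all terms with $G(T'\cup I)\ge2^{-3b}$. Condition on $A\setminus I$ and $J$. This fixes $T\setminus I$ and $T'\cup I$, and leaves $I$ uniform among the $\ell$-subsets of the fixed set $B\cup I$. Lemma 8, applied to $Y$, bounds the conditional mean of $\big(G(T')/G(T'\cup I)\big)^2$ by $1.01$. By (3), $\Phi_1\le2.02$.

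*Bound on $\Phi_2$.* Replace $\alpha_T(J)^4$ by $\alpha_T(J)^2$, and extend the sum to all terms with $\bar\alpha_T(J\cup I)\le4\eta$. Condition on $T$ and $J\cup I$. This fixes $T'\cup I$, and leaves $J$ uniform among the $u$-subsets of the fixed set $J\cup I$. The conditional mean of $\alpha_T(J)^2$ is therefore $\bar\alpha_T(J\cup I)\le4\eta$. By (3), $\Phi_2\le4\eta$.

Thus $\Phi\le2^{-b}+5.7\sqrt\eta$. Since $\eta\ge\ell^{-\ell}$ and $b\ge10^{-7}w^{4/5}$, inequality (4) follows for large $w$. □

**Lemma 11.** *Take $a,t,K,\nu_0,\nu_1$ as in Lemma 7, and let $\ell=1000a^4t^3\le w^{1/10}$. Then every protocol as in Lemma 10 satisfies*
$$|\mathbb E_{\nu_1}P-\mathbb E_{\nu_0}P|\le6\cdot2^{-t}.$$

*Proof.* For $0\le k\le K$, Newton's formula gives $P(k)=\sum_{u=0}^K\binom ku\Delta^uP(0)$. The terms with $u\le t$ have equal expectations under the two distributions. Since $\ell=1000K^2/t\ge K$, Lemma 10 applies to all the other terms. The difference is at most
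$$\sum_{u=t+1}^K\Big(\frac{eK}u\Big)^u\,6\Big(\frac{32u}\ell\Big)^{u/2}=6\sum_{u=t+1}^K\Big(\frac{32e^2K^2}{u\ell}\Big)^{u/2}\le6\sum_{u>t}2^{-u}.$$
□

## 5 The Hard Instances

We now prove Theorem 5. Put $n'=n-p$, $m'=m-p$ and
$$g=U-L=\min\{n',\ m',\ (n'+m')/3\}.$$
Thus $2\varepsilon N<g\le N/3$. The parameters are
$$a=\lceil4/\varepsilon\rceil,\quad t=\lceil2\log_2N\rceil,\quad w=\lfloor\varepsilon^2N/9\rfloor,\quad r=3w,\quad R=N^{a+1},\quad M=N^{a+4}.$$
Take $K,\nu_0,\nu_1$ from Lemma 7, and let $\ell=1000a^4t^3$. For large $N$ we have $K\le\ell\le w^{1/10}$. All intervals below are intervals of integers.

### 5.1 The Construction

There are real numbers $g_1,g_2\ge0$ with
$$g_1+g_2=g,\qquad g_1+2g_2\le n',\qquad 2g_1+g_2\le m'.$$
Take $(n',0)$ if $m'\ge2n'$, take $(0,m')$ if $n'\ge2m'$, and take $\big((2m'-n')/3,\ (2n'-m')/3\big)$ otherwise. Let $h_i=\lfloor(1-\varepsilon)g_i\rfloor$.

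The instance has four classes of sites. Random sizes and a final balancing site are also used in the hardness reduction of [5].

- **Units.** There are $p$ sources and $p$ destinations of size 1.
- **Hubs.** There are $h_1$ source hubs and $h_2$ destination hubs. Hub $h$ has a uniformly random size $c_h\in[3M,3M+R)$, and a *count* $k_h\in\{0,\dots,K\}$.
- **Ordinary sites.** There are $n'-h_1-1$ ordinary sources and $m'-h_2-1$ ordinary destinations. Each kind is divided as evenly as possible between Alice and Bob, with any odd site going to Bob.
  - For each hub $h$, we draw $k_h$ uniform numbers $z\in[M,2M)$. Each draw makes two *twins* of the kind opposite to $h$: one of size $z$ for Alice and one of size $c_h-z$ for Bob.
  - All other ordinary sites are *singles*, with uniform sizes in $[M,2M)$.
- **Balancers.** There is one destination of size $9MN$ and one source of size $9MN-\Sigma$, where $\Sigma$ is the sum of the values in the first three classes.

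All the random sizes are drawn independently. A hub and the two twins from one of its draws form a couplet.

The values sum to zero, and there are $n$ sources and $m$ destinations. Since $|\Sigma|\le4MN$, all sizes lie between 1 and $13MN\le N^{a+6}$. Neither party has more than $N/2$ ordinary sites, so the remaining sites can be dealt out in a fixed way to complete the two halves. Each party lists its values in sorted order.

We must check that there is room for the twins. The number of ordinary destinations is at least
$$2h_1+\varepsilon m'-1\ge2h_1+2\varepsilon^2N-1,$$
so each party has at least $h_1+2r$ of them. Likewise each party has at least $h_2+2r$ ordinary sources.

Call the counts *roomy* if they total at most $h_1+r$ over the source hubs and at most $h_2+r$ over the destination hubs. Suppose that the counts are independent, each being drawn from $\nu_0$ or $\nu_1$ or set to zero. By Hoeffding's inequality they fail to be roomy with probability at most
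$$2\exp\big(-2r^2/(NK^2)\big)\le N^{-3}.\tag{5}$$
If the twins do not fit at all, the construction *fails*, and we count this as a rejection by any protocol.

For $i\in\{0,1\}$, let $\mathcal D_i$ be the construction with all counts drawn independently from $\nu_i$.

### 5.2 The Gap

**Lemma 12.** *With probability $1-o(1)$, an instance from $\mathcal D_1$ has exactly $p$ pairs and $\mathrm{OPT}\le L+\varepsilon N$. With probability $1-o(1)$, an instance from $\mathcal D_0$ has exactly $p$ pairs and $\mathrm{OPT}\ge U-\varepsilon N$.*

*Proof.* Fix roomy counts. Call a hub *active* if its count is positive. Call a site *plain* if it is an ordinary site or an inactive hub.

The sum of a fixed nonempty set of plain sites is a linear form in the independent random draws. This form has a nonzero coefficient, by the following cases.

*Case 1:* The set contains an inactive hub or a single. The size of that site has coefficient $\pm1$.

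*Case 2:* The set contains exactly one twin from some draw $z$. Then $z$ has coefficient $\pm1$.

*Case 3:* The set consists of both twins from each of several draws. If $j\ge1$ of these draws belong to hub $h$, then $c_h$ has coefficient $\pm j$.

Each draw is uniform on at least $R$ values, so the set is balanced with probability at most $1/R$. With probability at least $1-N^a/R=1-1/N$, therefore,
$$\text{no set of at most $a$ plain sites is balanced.}\tag{6}$$

The four classes have disjoint ranges of sizes, so every pair lies within one class. Pairs of ordinary sites are excluded by (6). Two hubs have equal sizes with probability at most $N^2/R$. The balancers form a pair only if $\Sigma=0$, and this has probability at most $1/M$ because there is at least one single. So with probability $1-o(1)$ there are exactly $p$ disjoint pairs.

Let $H=h_1+h_2$, so that $(1-\varepsilon)g-2\le H\le N/3$. Under $\mathcal D_1$, Hoeffding's inequality shows that with probability $1-o(1)$ the number of active hubs is at least
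$$(1-4/a)H-\varepsilon N/10\ge g-\varepsilon N .$$
Take the $p$ pairs and one couplet for each active hub. These sets are disjoint and balanced, and the remaining sites are balanced too. Hence $\kappa\ge p+g-\varepsilon N$, which gives $\mathrm{OPT}\le L+\varepsilon N$.

Under $\mathcal D_0$, with probability $1-o(1)$ there are at most $H/a+\varepsilon N/10$ active hubs. Delete the units, using Proposition 1. By (6), every balanced set of the remaining sites contains an active hub, contains a balancer, or has more than $a$ sites. Hence
$$\kappa\le p+H/a+\varepsilon N/10+2+N/a\le p+\varepsilon N,$$
which gives $\mathrm{OPT}\ge U-\varepsilon N$. □

### 5.3 Changing One Hub at a Time

Combining a hybrid argument with an XOR-type bound is the approach that Assadi and N [3] take to cycle counting in streams.

*Proof of Theorem 5.* Let $\Pi$ be a protocol of cost $b_0$ that accepts when $\mathrm{OPT}\le L+\varepsilon N$ and rejects when $\mathrm{OPT}\ge U-\varepsilon N$. On inputs outside the promise we stop it after $b_0$ bits. By Lemma 12, its acceptance probabilities under $\mathcal D_1$ and $\mathcal D_0$ differ by at least $1/3-o(1)$.

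Suppose that $b_0\le b/2$, where $b=10^{-7}w/\ell^2$. We pass from $\mathcal D_0$ to $\mathcal D_1$ by changing the distribution of one count at a time.

Consider the step that changes the count of hub $h$. Fix all the other counts. By (5), except with probability $N^{-3}$, they are roomy when $k_h$ is taken to be zero. Each party then has at least $r$ ordinary places of the kind opposite to $h$ that are not used by twins of other hubs. Reserve $r$ of these places for each party.

Fix all the hub sizes and all the ordinary sites outside the reserved places. Their distribution does not depend on $k_h$. When $k_h=k\le K$, the reserved places of each party hold $k$ twins of $h$ and $r-k$ singles. Let $f(k)$ be the resulting acceptance probability.

We compare $f$ with an idealized experiment. For $0\le k\le r$, choose $(x^*,y^*)$ uniformly among the pairs of $r$-subsets of $[M,2M)$ with $|x^*\cap y^*|=k$. Give Alice's reserved sites the sizes in $x^*$, and give Bob's the sizes $c_h-z$ for $z\in y^*$. Define the balancers as before, and let $P(k)$ be the acceptance probability of $\Pi$.

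The real experiment becomes the idealized one after two changes.

1. Replace each reserved single of Bob by $c_h-z$, with $z$ uniform in $[M,2M)$. This shifts its range by at most $R$, so the total variation distance incurred is at most $rR/M$.
2. Condition the $2r-k$ underlying draws to be distinct. The distance incurred is at most $2r^2/M$.

Therefore
$$|f(k)-P(k)|\le2/N^2\qquad(0\le k\le K).\tag{7}$$

Now $P$ is the acceptance function of a protocol of the kind considered in Lemma 10. Given $x,y\subseteq\{1,\dots,r\}$, the parties proceed as follows.

1. Alice pads $x$ to size $r$ with elements of $\{r+1,\dots,2r\}$. Bob pads $y$ to size $r$ with elements of $\{2r+1,\dots,3r\}$.
2. They apply a shared uniformly random injection of $\{1,\dots,3r\}$ into $[M,2M)$. The images have the distribution of $(x^*,y^*)$ with $k=|x\cap y|$.
3. They exchange the sums of their reserved sites, which determines the balancers, and then run $\Pi$.

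The cost is $b_0+O(\log N)\le b$ for large $N$. By Lemma 11,
$$|\mathbb E_{\nu_1}P-\mathbb E_{\nu_0}P|\le6\cdot2^{-t}\le6/N^2 .$$

Together with (7), this shows that one step changes the acceptance probability by at most $10/N^2+N^{-3}$. There are fewer than $N$ steps, so the total change is at most $11/N$. This contradicts the difference of $1/3-o(1)$. Hence
$$b_0>\frac b2=\frac{10^{-13}\,w}{2a^8t^6}\ge\frac{cN}{\log^6N},$$
with $c>0$ depending only on $\varepsilon$. □

## 6 An Example Application

Consider a scheduler that must decide whether a search for couplets is worthwhile. Take $n=\lfloor N/2\rfloor$ and $p=0$ in [Section 5]. On a typical instance from $\mathcal D_1$, couplets followed by the greedy algorithm give a plan with about $2N/3$ messages. On a typical instance from $\mathcal D_0$, every plan needs nearly $N$ messages. To tell which case it faces, the scheduler must move $\Omega(N/\log^6N)$ bits between the two halves of the machine.

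The same bound limits a monitor that reads the loads as a stream. With $s$ bits of memory and $q$ passes, it gives a protocol of cost $O(qs+\log N)$. For the sizes in Corollary 6, a $(3/2-\varepsilon)$-estimate therefore requires $qs=\Omega(N/\log^6N)$. In contrast, Algorithm 1 runs in two passes with $O(\log N)$ bits for fixed $\varepsilon$.

These are asymptotic worst-case statements about communication and memory. They do not bound the running time of a planner that already has all the loads. Nor do they address the sinusoidal loads studied in [7].

## 7 Conclusions

### 7.1 Our contribution

For instances with equal total supply and capacity, and with sizes up to a sufficiently large polynomial, we have found the exact factors achievable with little communication. The greedy bound of Haglin and Ford gives the deterministic threshold 2, and their Pairs theorem gives the randomized threshold $3/2$. Improving either factor by a constant costs, up to a polylogarithmic factor, as much communication as gathering the instance.

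### 7.2 Open Questions

The randomized cost below $3/2$ lies between $\Omega(N/\log^6N)$ and $O(N\log N)$. What is its exact order? Does the threshold rise when total capacity exceeds total supply? Finally, our construction uses sizes $N^{O(1/\varepsilon)}$. Which factors become achievable when the sizes are bounded by a fixed polynomial such as $N^2$?
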